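# Sharp Limits on Measuring Suboptimality for Entropy-Regularised Variational Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many post-Bayesian methods define their target as the minimiser of an entropy-regularised objective, so that no unnormalised density is available. We determine what this costs when the loss is convex and, as in Bayesian computation, a log-Sobolev inequality is assumed of the target only. The answer depends on a dimensionless interaction strength $\kappa$. For $\kappa\le1$, the target can be sampled and sample quality measured at polynomial cost. For every $\kappa>1$, both tasks require exponentially many queries and are NP-hard under randomised reductions, even for a least-squares loss whose target is a translate of the standard Gaussian prior. Nevertheless, approximations can be *compared* at polynomial cost for every $\kappa$. Given a pool of approximations with errors $E_j$, we construct a *relay discrepancy* which, for quadratic losses, lies between $E_j-\kappa\min_iE_i$ and $(1+\kappa)E_j$, although the Markov chains that compute it need not mix. For $\kappa>1$, no procedure of subexponential cost improves the coefficient $\kappa$ in the lower bound.

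*Keywords:* log-Sobolev inequality, mean field, post-Bayesian, query complexity, sample quality

## 1 Introduction

Let $P$ be the distribution on $\mathbb R^d$ that minimises
$$\mathcal J(Q)=\mathcal L(Q)+\mathrm{KL}(Q\|Q_0).\tag{1}$$
If the loss $\mathcal L$ is linear, then $P$ is a generalised Bayesian posterior and its density is known up to a constant. Predictively oriented (PrO) posteriors (McLatchie et al., 2025) and mean field neural networks have convex but nonlinear losses, and their densities are specified only by a fixed-point equation. Chazal et al. (2025) asked how a particle approximation to such a target can be assessed. They introduced the kernel gradient discrepancy (KGD), gave conditions under which it characterises convergence to $P$, and left open the question of quantitative guarantees and their dependence on dimension.

We address that question for all possible measures of quality. Our benchmark is Bayesian computation. There, smoothness and a log-Sobolev inequality (LSI) for the target suffice to sample in polynomial time, and hence to check any approximation against reference samples. We make the same assumptions and ask what is lost along with the density. The usual global guarantees for (1) assume much more, namely an LSI for the Gibbs distribution obtained by linearising $\mathcal L$ at *every* $Q$.

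The results are organised as follows.

- Section 2 constructs the *relay discrepancy* (RD). Each approximation in a pool defines a Markov chain, and these chains are run from one another's outputs.
- Section 3 gives applications. For quadratic losses, minimising RD selects an approximation whose error is within a factor $2\kappa+1$ of the best in the pool. We also give a polynomial-cost sampler for $\kappa\le1$, and a sampler for any $\kappa$ whose cost is exponential only in the rank of the interaction.
- Section 4 contains the main theorems. For quadratic losses, up to any prescribed tolerance and at polynomial cost,
$$E_j-\kappa\min_iE_i\ \le\ \mathrm{RD}_j\ \le\ (1+\kappa)E_j .\tag{2}$$
For $\kappa>1$, reducing the coefficient on the left requires $e^{\Omega(d)}$ queries. So does sampling, certifying a single approximation, or selecting with factor $2\kappa-1$. These lower bounds hold for Gaussian targets, which one evaluation of the score would identify if the density were available.

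## 2 Methods

### 2.1 Set-Up and Notation

We write $\mathrm I(R\|P)=\int\|\nabla\log(\mathrm dR/\mathrm dP)\|^2\,\mathrm dR$ for relative Fisher information, $W_p$ for Wasserstein distance, and $\mathrm{TV}$ for total variation distance. The law obtained by applying a Markov kernel $K$ to $R$ is $RK$.

**Losses.** Let $H$ be a separable Hilbert space and $\phi:\mathbb R^d\to H$ a feature map. We consider
$$\mathcal L(Q)=\int u\,\mathrm dQ+\ell(m(Q)),\qquad m(Q)=\int\phi\,\mathrm dQ .$$
The loss is *quadratic* if $\ell(m)=\frac12\|m-y\|^2$, and its *rank* is $\dim H$. With $q_0$ the density of $Q_0$, put
$$V=u-\log q_0,\qquad U_\theta=V+\langle\theta,\phi\rangle,\qquad \rho_\theta\propto e^{-U_\theta}\qquad(\theta\in H).$$

**Assumption 1.** The function $\ell$ is convex with $1$-Lipschitz gradient, and $\phi$ is $\sqrt\kappa$-Lipschitz. The target satisfies the self-consistency equation $P=\rho_{\theta_*}$, where $\theta_*=\nabla\ell(m_*)$ and $m_*=m(P)$.

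**Assumption 2.** $\mathrm{KL}(R\|P)\le\frac12\mathrm I(R\|P)$ for all $R$.

**Assumption 3.** We are given a number $B\ge1$ and a sampler for a distribution $\mu_0$. The maps $\nabla V$ and $\nabla\phi$ are $B$-Lipschitz, and each of $\kappa$, $\|m_*\|$, $\|\theta_*\|$ and $\mathrm{KL}(\mu_0\|P)$ is at most $B$.

The unit constants are obtained by rescaling $x$ and $\phi$. In arbitrary units, if $P$ has log-Sobolev constant $C_{\rm LS}$, the *interaction strength* is
$$\kappa=C_{\rm LS}\,\mathrm{Lip}(\nabla\ell)\,\mathrm{Lip}(\phi)^2 .$$
Assumption 2 implies that Lipschitz functions have all exponential moments under $P$, so every $\rho_\theta$ is well defined. It also implies the Poincaré inequality with constant one, and Talagrand's inequality (Otto and Villani, 2000), which gives
$$\|m(R)-m_*\|\le\sqrt\kappa\,W_2(R,P)\le\sqrt{2\kappa\,\mathrm{KL}(R\|P)} .\tag{3}$$

**Example 1.** A mean field neural network with squared error has a quadratic loss, with $\phi(x)$ the scaled vector of outputs of neuron $x$ on the training inputs. A PrO posterior with a kernel score also has a quadratic loss, with $\phi(x)$ the scaled mean embedding of the model $p(\cdot|x)$. For the logarithmic score take $\phi(x)=(p(y_i|x))_i$, and continue $-\log$ quadratically below some level $b>0$. This leaves $P$ unchanged if its predictive density exceeds $b$ at each datum.

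**Errors.** Define
$$E(Q)=\|m(Q)-m_*\|,\qquad e(Q)=\|\nabla\ell(m(Q))-\theta_*\| .$$
Then $e\le E$, with equality for quadratic losses. In Example 1, $E$ is the error of the predictions. The quantity $e$ measures how well $Q$ recovers the missing density, since the score of $\rho_{\nabla\ell(m(Q))}$ is uniformly within $\sqrt\kappa\,e(Q)$ of the score of $P$.

Substituting $P=\rho_{\theta_*}$ into (1) gives
$$\mathcal J(Q)-\mathcal J(P)=\mathrm{KL}(Q\|P)+\ell(m(Q))-\ell(m_*)-\langle\theta_*,m(Q)-m_*\rangle .\tag{4}$$
Thus, for convex $\ell$, a self-consistent $P$ is the unique minimiser. For quadratic losses, $\frac12E(Q)^2$ is the part of (4) that stays finite when $Q$ is discrete. One may also append Lipschitz features on which $\ell$ does not depend. At the price of increasing $\kappa$, the error $E$ then controls a maximum mean discrepancy of the user's choice.

**Cost.** A *query* at $x$ returns $V$, $\phi$ and their first derivatives at $x$. The function $\ell$ is known. Our polynomial-query procedures also use only polynomially many vector operations and evaluations of $\nabla\ell$.

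### 2.2 Relay Discrepancy

A natural way to assess $Q$ is to set $\theta=\nabla\ell(m(Q))$, sample from $\rho_\theta$, and compare $m(\rho_\theta)$ with $m(Q)$. However, $\rho_\theta$ may be multimodal even when $P$ is Gaussian. A chain targeting it can then remain in a mode that reproduces $m(Q)$, and falsely report self-consistency.

There is one initial distribution from which this cannot happen. Define the free energy
$$F_\theta(R)=\mathrm{KL}(R\|P)+\langle\theta-\theta_*,m(R)-m_*\rangle=\mathrm{KL}(R\|\rho_\theta)-\mathrm{KL}(P\|\rho_\theta).$$
A $1$-Lipschitz gradient of a convex function is co-coercive (Baillon and Haddad, 1977), so
$$\langle\theta-\theta_*,m(Q)-m_*\rangle\ge e(Q)^2 .\tag{5}$$

**Lemma 1 (The target exposes every error).** *Let $\phi$ be bounded, let $\theta=\nabla\ell(m(Q))$, and let $K$ be any Markov kernel that preserves $\rho_\theta$. Then $\|m(PK)-m(Q)\|\ge e(Q)$.*

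*Proof.* The data processing inequality gives $F_\theta(PK)\le F_\theta(P)=0$. Hence $\langle\theta-\theta_*,m(PK)-m_*\rangle\le0$. Subtract this from (5) and apply Cauchy–Schwarz. ∎

We cannot start a chain at $P$. But if the pool contains a good approximation, the chain of that approximation ends near $P$, and we can try every member of the pool in turn.

**Definition 1 (Relay discrepancy).** Let $Q_1,\dots,Q_M$ be a pool of distributions, with $m_j=m(Q_j)$ and $\theta_j=\nabla\ell(m_j)$. Let $K_\theta$ be a Markov kernel targeting $\rho_\theta$. The *relay discrepancy* of $Q_j$ is
$$\mathrm{RD}_j=\max_{1\le i\le M}\big\|m(\mu_0K_{\theta_i}K_{\theta_j})-m_j\big\| .$$

Unless stated otherwise, $K_\theta$ consists of $T/h$ steps of the unadjusted Langevin algorithm,
$$x\mapsto x-h\nabla U_\theta(x)+\sqrt{2h}\,\xi,\qquad\xi\sim\mathcal N(0,I_d),$$
with $h$ and $T$ specified in Appendix A.1. We write $\widehat{\mathrm{RD}}_j$ for the Monte Carlo estimate described in Appendix A.2. We abbreviate $E_j=E(Q_j)$ and $e_j=e(Q_j)$, and denote their minima over the pool by $E_{\min}$ and $e_{\min}$. All these quantities depend on $Q_j$ only through $m_j$, so a pool may consist of arbitrary points of $H$.

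## 3 Illustrative Applications

### 3.1 Measuring Sample Quality

Suppose that several samplers have been run, or one sampler with several step sizes. No assumption is made about how the outputs were produced.

**Proposition 1 (Oracle inequality).** *In the setting of Theorem 1 below, let $\hat\jmath$ minimise $\widehat{\mathrm{RD}}_j$. With probability at least $1-\alpha$,*
$$e_{\hat\jmath}\le(2\kappa+1)E_{\min}+2\varepsilon,\qquad E_{\hat\jmath}\le2(1+\kappa)^2E_{\min}+2(1+\kappa)\varepsilon .$$
*Moreover, the distribution $R=\mu_0K_{\theta_{\hat\jmath}}$, which can be sampled, satisfies*
$$\mathcal J(R)-\mathcal J(P)\le\tfrac12(1+\kappa)\big(\sqrt\kappa\,e_{\hat\jmath}+\varepsilon\big)^2 .$$

See Appendix A.3 for the proof. For quadratic losses the first bound applies to $E_{\hat\jmath}$ itself. This gives a dimension-free guarantee for the tuning problem that Chazal et al. (2025) studied empirically.

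### 3.2 Efficient Numerical Algorithms

**Proposition 2 (Sampling under an LSI for the target only).** *Let Assumptions 1–3 hold with $\kappa$ known, and let $\varepsilon\in(0,1)$. One can estimate $m_*$ to within $\varepsilon$ with probability at least $1-\varepsilon$, and draw a sample whose law is within $\varepsilon$ of $P$ in total variation, using*

*(i) $\mathrm{poly}(B,d,1/\varepsilon)$ queries if $\kappa\le1$;*

*(ii) $(5+5\kappa)^{4r}\,\mathrm{poly}(B,d,1/\varepsilon)$ queries, for any $\kappa$, if the loss has rank $r$.*

The algorithms are given in Appendix A.4. The first is an averaged fixed-point iteration. The second applies Proposition 1 to successively finer nets in $H$. In particular, convex losses of fixed rank are tractable at every interaction strength.

## 4 Theoretical Guarantees

### 4.1 Two-Sided Error Control

**Theorem 1 (RD measures error).** *Let Assumptions 1–3 hold, let $E_j\le2B$ for all $j$, and let $\varepsilon,\alpha\in(0,1)$. The estimates $\widehat{\mathrm{RD}}_j$ can be computed with $M^2\log(2M/\alpha)\,\mathrm{poly}(B,d,1/\varepsilon)$ queries so that, with probability at least $1-\alpha$, for all $j$,*
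$$\widehat{\mathrm{RD}}_j\ge e_j-\kappa e_{\min}-\varepsilon,\qquad\big|\widehat{\mathrm{RD}}_j-E_j\big|\le\kappa e_j+\varepsilon .\tag{6}$$

The proof occupies Appendices A.1 and A.2. For quadratic losses, (6) gives (2). No mixing assumption is made about any $\rho_{\theta_j}$, and the dimension enters only through the cost.

### 4.2 Other Markov Chains

The construction applies on any measurable space, and to multimodal targets, provided that a suitable chain would mix on $P$ if its density were known.

**Proposition 3 (Metropolis relays).** *Let $\ell$ be convex with $1$-Lipschitz gradient, let $P$ be self-consistent, and let the range of $\phi$ have diameter $\Delta<\infty$. Let $K_\theta$ consist of $N$ Metropolis–Hastings steps for $\rho_\theta$, with a proposal independent of $\theta$. Put $\tau=\sup_x\mathrm{TV}(K_{\theta_*}(x,\cdot),P)$. Then $\mathrm{RD}_j$ satisfies (6), with $N\Delta^2$ in place of $\kappa$ and $\Delta\tau$ in place of $\varepsilon$.*

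This is proved in Appendix A.3.

### 4.3 Optimality

The term $\kappa E_{\min}$ in (2) means that quality is resolved only down to the scale of the best approximation in hand. This limitation is shared by every efficient method.

**Theorem 2 (Limits of computable measures).** *Let $\kappa>1$ and $0<\kappa'<\kappa$. There are $c,C>0$ such that, for every $d\ge C$, there exist a family $\mathfrak F$ of problems and three point masses $Q^\circ,Q^+,Q^-$ with the following properties.*

*Every member of $\mathfrak F$ has*
$$Q_0=\mathcal N(0,I_d),\qquad\mathcal L(Q)=\tfrac12\Big\|\int\phi\,\mathrm dQ-y\Big\|^2,\qquad P=\mathcal N(a,I_d),$$
*where $y\in\mathbb R^{d+1}$ is common to all members. Every member satisfies Assumptions 1–3 with $\mu_0=Q_0$ and $B=Cd$, and the three point masses have error at most $B$.*

*For each task below, no randomised algorithm making at most $e^{cd}$ queries succeeds on all of $\mathfrak F$. In (a)–(c), success means being correct with probability at least $2/3$.*

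*(a) Certification: decide whether $P=Q_0$ or $\|a\|\ge\sqrt d$.*

*(b) Measurement: decide whether $E(Q^\circ)=0$ or $E(Q^\circ)\ge\kappa'\min_\pm E(Q^\pm)+c\sqrt d$.*

*(c) Selection: choose one of $Q^\pm$ with error at most $(2\kappa-1)\min_\pm E(Q^\pm)+c\sqrt d$.*

*(d) Sampling: output a point whose law is within $1/2$ of $P$ in total variation.*

*Furthermore, every member with $P\ne Q_0$ satisfies*
$$\mathcal J(Q_0)-\mathcal J(P)\ge d/2,\qquad\|\nabla_{\rm V}\mathcal J(Q_0)\|_{L^2(Q_0)}\le C\sqrt d\,e^{-d/4},\tag{7}$$
*where $\nabla_{\rm V}$ denotes the gradient of the first variation.*

The construction is in Appendix A.5. It remains valid if queries also reveal higher derivatives.

Any statistic satisfying (2) with $\kappa'$ on the left would solve task (b), whatever constant appeared on the right. The coefficient $\kappa$ is therefore optimal. By (c) and Proposition 1, the best selection factor for quadratic losses lies between $2\kappa-1$ and $2\kappa+1$.

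KGD tests $\nabla_{\rm V}\mathcal J$ against the unit ball of a reproducing kernel Hilbert space. By (7) and Cauchy–Schwarz, for any fixed bounded smooth kernel it is exponentially small at a distribution whose suboptimality is at least $d/2$.

The obstruction persists when the algorithm can read the definition of the loss. Say that a problem is *given explicitly* if the input is a program computing $y$, $\phi(x)$ and $\nabla\phi(x)$ to accuracy $\varepsilon$, in time polynomial in the program length, the bit length of $x$, $\|x\|$ and $1/\varepsilon$.

**Theorem 3 (NP-hardness).** *Let $\kappa>1$ be rational. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised polynomial-time algorithm solves task (a) or (b), or samples from a law within $W_1$ distance $1$ of $P$, on all explicitly given members of $\mathfrak F$.*

**Proposition 4 (Dependence on rank).** *There are universal $c,C>0$ such that, for $\kappa\ge2$ and $r\ge C$, task (d) requires $\kappa^{cr}$ queries for quadratic losses of rank $r$ and interaction strength at most $\kappa$. This holds with Gaussian targets, $d=r-1$ and $B=\mathrm{poly}(\kappa,r)$.*

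These are proved in Appendices A.6 and A.7. Combining the lower bounds with Proposition 2 gives the following classification.

**Corollary 1 (Sharp threshold).** *Under Assumptions 1–3, the tasks of sampling from $P$ and of estimating the error $E(Q)$ of a given approximation have polynomial query complexity if and only if $\kappa\le1$. For $\kappa\ge2$, sampling at rank $r$ has query complexity $\kappa^{\Theta(r)}$, up to polynomial factors.*

## 5 Discussion

Losing the unnormalised density costs at most a polynomial factor when $\kappa\le1$, and an exponential factor in the worst case when $\kappa>1$. The ability to compare approximations survives at every interaction strength.

**Related Work.** Nitanda et al. (2022) and Chizat (2022) proved exponential convergence of mean field Langevin dynamics under an LSI that is uniform over the linearised Gibbs distributions. Particle guarantees were developed by Kook et al. (2024) and Chewi et al. (2024), among others. If $K_\theta$ samples $\rho_\theta$ exactly and the loss is quadratic, then $\frac12\mathrm{RD}_j^2$ is a duality gap of the kind studied by Nitanda et al. (2022). Theorem 1 removes the need for such a sampler.

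Weak-interaction results based on isoperimetry of the limiting law appear in Lacker and Le Flem (2023) and Kook et al. (2024). Tractability for small $\kappa$ is therefore expected, and the contribution of Proposition 2(i) is to reach the exact boundary. Wang and Chizat (2026) obtain local convergence from a Poincaré inequality for the target alone. Theorem 2 shows that this has no global counterpart of polynomial cost. The lower bound also covers Markov chain Monte Carlo applied to the finite-particle Gibbs representation of McLatchie et al. (2026).

Unlike the phase transitions studied by Delgadino et al. (2023), our threshold occurs while $\mathcal J$ is strictly convex. Hiding a region from an algorithm is a standard lower-bound device (see Ma et al., 2019), and diagnosing convergence is known to be hard for general Markov chains (Bhatnagar et al., 2011). The new feature here is that the hidden region cancels exactly in the target's density.

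The use of several starting distributions recalls Gelman and Rubin (1992), and selection by pairwise comparisons recalls the tournaments in Devroye and Lugosi (2001). Our discretisation analysis follows Vempala and Wibisono (2019) and Balasubramanian et al. (2022). Encoding NP witnesses with list-decodable codes follows Kumar and Sivakumar (1999).

**Opportunities and Limitations.** We have not optimised the polynomial costs or tested RD numerically. Targets with well-separated modes have large $\kappa$, and Proposition 3 helps only if a suitable proposal is known. The hard instances use specially designed features, and it remains open whether standard activation functions or likelihoods produce the same obstruction with a log-concave target. The exact selection factor is also open.

## A Proofs of Theoretical Results

### A.1 Preliminary Results on the Langevin Algorithm

Put $\beta=4B^2$ and $G=2B^{3/2}$. Suppose that $\|\theta-\theta_*\|\le2B$, and let $g=\sqrt\kappa\,\|\theta-\theta_*\|\le G$. Then $\nabla U_\theta$ and $\nabla U_{\theta_*}$ are $\beta$-Lipschitz, and they differ by at most $g$ everywhere. For a tolerance $\zeta\in(0,1]$, set
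$$h=\frac{\zeta^2}{8\beta^2(d+G)},\qquad T=h\Big\lceil\frac2h\log\frac{2G}\zeta\Big\rceil .$$
With $W$ a Brownian motion, interpolate the algorithm on $[kh,(k+1)h]$ by
$$X_t=X_{kh}-(t-kh)\nabla U_\theta(X_{kh})+\sqrt2\,(W_t-W_{kh}).$$
Let $\nu_t$ be the law of $X_t$.

For $\pi\propto e^{-U}$ with $\nabla U$ Lipschitz, we use the entropy dissipation identity
$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\nu_t\|\pi)=-\mathrm I(\nu_t\|\pi)+\mathbb E\Big[\big(\nabla U(X_t)-\nabla U_\theta(X_{kh})\big)\cdot\nabla\log\frac{\nu_t}{\pi}(X_t)\Big].\tag{8}$$
It follows by integration by parts from
$$\partial_t\nu_t=\nabla\cdot\big(\nu_t\,\mathbb E[\nabla U_\theta(X_{kh})\mid X_t=\cdot\,]\big)+\Delta\nu_t .$$
See Vempala and Wibisono (2019), and Balasubramanian et al. (2022) for drifts other than $\nabla U$.

**Lemma 2.** *Suppose that $\mathrm{KL}(\nu_0\|P)\le2G^2$. Then:*

*(a) $\mathrm{KL}(\nu_t\|P)\le2G^2$ for all $t$, and $2\,\mathrm{KL}(\nu_t\|P)\le(g+2\zeta)^2$ for $t\ge T$;*

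*(b) $F_\theta(\nu_t)+\frac12\int_0^t\mathrm I(\nu_s\|\rho_\theta)\,\mathrm ds\le F_\theta(\nu_0)+\frac12\zeta^2t$.*

*Proof.* Suppose that $\mathrm{KL}(\nu_{kh}\|P)\le2G^2$, so that $W_2(\nu_{kh},P)\le2G$. Integration by parts gives $\int\|\nabla U_{\theta_*}\|^2\,\mathrm dP\le\beta d$. Hence
$$\|\nabla U_\theta(X_{kh})\|_{L^2}\le g+\sqrt{\beta d}+2\beta G\le\beta(\sqrt d+3G).$$
For $t\in[kh,(k+1)h]$, it follows that
$$\beta\|X_t-X_{kh}\|_{L^2}\le\beta^2h(\sqrt d+3G)+\beta\sqrt{2dh}\le\zeta .$$

Apply (8) with $\pi=P$. Cauchy–Schwarz and Assumption 2 give
$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}\le-\mathrm I+(g+\zeta)\sqrt{\mathrm I}\le-\tfrac12\mathrm I+\tfrac12(g+\zeta)^2\le-\mathrm{KL}+\tfrac12(g+\zeta)^2 .$$
Since $\frac12(g+\zeta)^2\le2G^2$, the bound $\mathrm{KL}\le2G^2$ propagates by induction on $k$. Grönwall's inequality then gives
$$2\,\mathrm{KL}(\nu_t\|P)\le4G^2e^{-t}+(g+\zeta)^2 .$$
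As $4G^2e^{-T}\le\zeta^2$, this proves (a).

With $\pi=\rho_\theta$, (8) instead gives
$$\frac{\mathrm d}{\mathrm dt}F_\theta(\nu_t)\le-\tfrac12\mathrm I(\nu_t\|\rho_\theta)+\tfrac12\zeta^2,$$
which proves (b). ∎

We also need a variance bound. By the Poincaré inequality, the total variance of $P$ is at most $d$. If $\mathrm{KL}(R\|P)\le2G^2$, the total variance of $R$ is therefore at most $(2G+\sqrt d)^2$. For independent $X_1,\dots,X_n\sim R$, this gives
$$\mathbb E\Big\|\frac1n\sum_{k=1}^n\phi(X_k)-m(R)\Big\|^2\le\frac{\kappa(2G+\sqrt d)^2}{n}.\tag{9}$$

### A.2 Proof of Theorem 1

Write $g_j=\sqrt\kappa\,e_j$, $R_i=\mu_0K_{\theta_i}$ and $R_{ij}=R_iK_{\theta_j}$. Lemma 2 applies to the first stage because $\mathrm{KL}(\mu_0\|P)\le B\le2G^2$, and to the second stage by part (a).

*Comparison with $E_j$.* By (3) and Lemma 2(a), $\|m(R_{ij})-m_*\|\le\sqrt\kappa(g_j+2\zeta)$ for every $i$. Therefore
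$$|\mathrm{RD}_j-E_j|\le\kappa e_j+2\sqrt\kappa\,\zeta .\tag{10}$$

*Lower bound.* We may assume $e_j>0$. Choose $i$ with $e_i=e_{\min}$, and put
$$w=\frac{\theta_j-\theta_*}{e_j},\qquad s=\frac{\langle w,m(R_{ij})-m_*\rangle}{\sqrt\kappa},\qquad v=g_i+2\zeta .$$
By (3), $F_{\theta_j}(R_{ij})\ge\frac12s^2+g_js$. By (3) and Lemma 2(a), $F_{\theta_j}(R_i)\le\frac12v^2+g_jv$. Lemma 2(b) now gives
$$(s+g_j)^2\le(v+g_j)^2+\zeta^2T,$$
so $s\le v+\zeta\sqrt T$. Using (5),
$$\mathrm{RD}_j\ge\langle w,m_j-m(R_{ij})\rangle\ge e_j-\sqrt\kappa\,s\ge e_j-\kappa e_{\min}-\sqrt\kappa\,\zeta(2+\sqrt T).\tag{11}$$

*Estimation.* Choose $\zeta$ so that $\sqrt B\,\zeta(2+\sqrt T)\le\varepsilon/2$. Since $T\le1+2\log(2G/\zeta)$, we can take $1/\zeta$ polynomial in $B$ and $1/\varepsilon$.

Estimate $\|m(R_{ij})-m_j\|$ using $n=\lceil16B(2G+\sqrt d)^2/\varepsilon^2\rceil$ independent chains. By (9), the error exceeds $\varepsilon/2$ with probability at most $1/4$. Take the median of an odd number, at least $8\log(M^2/\alpha)$, of independent repetitions. By Hoeffding's inequality, its error exceeds $\varepsilon/2$ with probability at most $\alpha/M^2$.

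Define $\widehat{\mathrm{RD}}_j$ as the maximum of these medians over $i$. A union bound, (10) and (11) give (6). Each chain uses $2T/h+1$ queries, which gives the stated cost. ∎

### A.3 Proofs of Propositions 1 and 3

*Proposition 1.* By (6), $\widehat{\mathrm{RD}}_{\hat\jmath}\le(1+\kappa)E_{\min}+\varepsilon$. The first two claims follow on substituting this into
$$e_{\hat\jmath}\le\widehat{\mathrm{RD}}_{\hat\jmath}+\kappa E_{\min}+\varepsilon,\qquad E_{\hat\jmath}\le\widehat{\mathrm{RD}}_{\hat\jmath}+\kappa e_{\hat\jmath}+\varepsilon .$$
By (3), (4) and the smoothness of $\ell$, we have $\mathcal J(R)-\mathcal J(P)\le(1+\kappa)\mathrm{KL}(R\|P)$. Apply Lemma 2(a), noting that $2\zeta\le\varepsilon$. ∎

*Proposition 3.* The function $t\mapsto\min(1,e^t)$ is $1$-Lipschitz. Changing $\theta_*$ to $\theta_j$ thus changes each acceptance probability by at most $\Delta e_j$. By coupling,
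$$\mathrm{TV}(\nu K_{\theta_j},P)\le\tau+N\Delta e_j\qquad\text{for every }\nu .$$
Since $\|m(R)-m(R')\|\le\Delta\,\mathrm{TV}(R,R')$, the second inequality in (6) follows. For the first, Markov kernels contract total variation, so
$$\|m(\mu_0K_{\theta_i}K_{\theta_j})-m(PK_{\theta_j})\|\le\Delta(\tau+N\Delta e_i).$$
Choose $i$ with $e_i=e_{\min}$ and apply Lemma 1. ∎

### A.4 Proof of Proposition 2

It suffices to find, with probability $1-\varepsilon$, a point $m$ with $\|m-m_*\|\le2\varepsilon$. By Lemma 2(a) and Pinsker's inequality, $\mu_0K_{\nabla\ell(m)}$ is then within $\sqrt\kappa\,\varepsilon+\zeta$ of $P$ in total variation, and we rescale $\varepsilon$. Both algorithms start at $m=0$, where $\|m-m_*\|\le B$.

**Part (i).** We may take $\kappa=1$. Put $\tau=\varepsilon^2/(256\beta^2d)$ and require $\zeta\le\tau\varepsilon/64$.

Given $m$ with $\|m-m_*\|\le2B$, let $\theta=\nabla\ell(m)$ and $g=\|\theta-\theta_*\|$. Let $R$ be the law of the interpolated chain, started from $\mu_0$ and stopped at a uniform time in $[T,T+3G^2/\zeta^2]$. Along this chain, (3) gives $-G^2/2\le F_\theta\le4G^2$. Lemma 2, together with the convexity of $\mathrm{KL}$ and $\mathrm I$, therefore yields
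$$2\,\mathrm{KL}(R\|P)\le(g+2\zeta)^2,\qquad\mathrm I(R\|\rho_\theta)\le4\zeta^2 .\tag{12}$$
In particular,
$$\|m(R)-m_*\|\le g+2\zeta\le\|m-m_*\|+2\zeta .\tag{13}$$

We claim that
$$\|m-m_*\|\ge\varepsilon\quad\Longrightarrow\quad\|m-m(R)\|\ge\tau\varepsilon/16 .\tag{14}$$
If $g<\varepsilon/2$, this follows from (13). Suppose that $g\ge\varepsilon/2$, and put $f=\langle\theta-\theta_*,\phi\rangle$. This function is $g$-Lipschitz and has a $2\beta$-Lipschitz gradient. By (5), it is enough to prove
$$\int f\,\mathrm d(R-P)\le(1-\tau/8)g^2 .\tag{15}$$
Let $s=\|\nabla f\|_{L^2(R)}$, and note that $\nabla\log(R/P)=\nabla\log(R/\rho_\theta)-\nabla f$.

If $s\le g/2$, then Assumption 2 and (12) give $W_2(R,P)\le s+2\zeta\le3g/4$, which proves (15).

If $s>g/2$, let $R'$ be the image of $R$ under the bi-Lipschitz map $x\mapsto x+\tau\nabla f(x)$. Smoothness gives
$$\int f\,\mathrm d(R'-R)\ge\tau s^2(1-\beta\tau)\ge3\tau g^2/16 .$$
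We next use the change of variables formula, the inequality $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$, and integration by parts. These give
$$\begin{aligned}\mathrm{KL}(R'\|P)-\mathrm{KL}(R\|P)&\le\tau\int\nabla f\cdot\nabla\log\frac RP\,\mathrm dR+\tau^2\big(\tfrac12\beta s^2+4\beta^2d\big)\\&\le\tau\big(-s^2+2\zeta s+\tfrac12\tau\beta s^2+4\tau\beta^2d\big).\end{aligned}$$
The last expression is nonpositive because $s\ge\varepsilon/4$. Talagrand's inequality and (12) then give $\int f\,\mathrm d(R'-P)\le g(g+2\zeta)$. Since $2\zeta\le\tau g/16$, subtracting proves (15), and hence (14).

Now use the Krasnosel'skii update $m\leftarrow\frac12(m+\hat m)$, where $\hat m$ estimates $m(R)$ to within $\zeta$. The parallelogram identity reads
$$\Big\|\frac{m+m(R)}2-m_*\Big\|^2=\tfrac12\|m-m_*\|^2+\tfrac12\|m(R)-m_*\|^2-\tfrac14\|m-m(R)\|^2 .$$
Take $\zeta$ to be a sufficiently small universal multiple of $\tau^2\varepsilon^2/B$. By (13) and (14), an update reduces the squared error by at least $\tau^2\varepsilon^2/2048$ whenever the error is at least $\varepsilon$. Otherwise it increases the error by at most $2\zeta\le\varepsilon$.

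The error therefore never exceeds $2B$, and it is at most $2\varepsilon$ after $\lceil2048B^2/(\tau\varepsilon)^2\rceil$ updates. By (9) and a union bound, polynomially many samples make all the estimates $\hat m$ accurate with probability $1-\varepsilon$.

**Part (ii).** Suppose that $\|m-m_*\|\le\eta\le B$. The ball of radius $\eta$ about $m$ contains an $\eta/(8(1+\kappa)^2)$-net of size $M\le(17(1+\kappa)^2)^r$. Apply Proposition 1 to this pool, with tolerance $\eta/(8(1+\kappa))$. The selected point is within $\eta/2$ of $m_*$.

Repeat this $\lceil\log_2(B/\varepsilon)\rceil$ times, dividing the failure probability equally among the rounds. The cost bound follows from $M^2\log(2M)\le(5+5\kappa)^{4r}\,\mathrm{poly}(B)$. ∎

### A.5 Proof of Theorem 2

The features will be linear outside a cone that has exponentially small solid angle but is geometrically close to a half-space. Inside the cone, their derivative along the axis is rotated, which barely changes the Lipschitz constant.

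**Step 1: the family.** Write $x=z+x_d\mathbf e_d$ with $z\in\mathbb R^{d-1}$. Let $\delta\in(0,1/20]$ be a small rational number, depending only on $\kappa$ and $\kappa'$. Set
$$\lambda=\frac{\sqrt\kappa}{1+5\delta},\qquad A=\frac{\sqrt d}\delta,\qquad Sx=z+\delta x_d\mathbf e_d .$$
Let $\sigma$ vanish on $(-\infty,0]$ and have derivative $\min(t/(\delta A),1)$ for $t\ge0$. Then $t-\delta A/2\le\sigma(t)\le t_+$. For a unit vector $\omega\in\mathbb R^{d-1}$, define
$$\gamma(x)=\omega\cdot z-\delta\sqrt{A^2+\|z\|^2},\qquad\psi=\sigma\circ\gamma,\qquad p=\mathbb E\,\psi(A\omega+\xi),$$
where $\xi\sim\mathcal N(0,I_d)$. By rotation invariance, $p$ does not depend on $\omega$.

Jensen's inequality gives $\mathbb E\gamma(A\omega+\xi)\ge(1-\sqrt3\delta)A$. Also $\psi(x)\le(\omega\cdot z-\delta A)_+$ and $\delta A\ge1$. Hence
$$(1-3\delta)A\le p\le A .$$
Put
$$b_1=1-(1+\lambda^{-2})\frac Ap,\qquad b_2=\sqrt{1-b_1^2},\qquad D=\frac{\lambda pb_2}{1+\lambda^2\delta^2}.$$
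As $\delta\to0$, we have $b_1\to-1/\kappa$ uniformly in $d$. Because $\kappa>1$, the number $b_2$ is real for small $\delta$.

For a sign $s$, let $b=b_1\omega+sb_2\mathbf e_d$, which is a unit vector. The member $(\omega,s)$ of $\mathfrak F$ has features
$$\phi(x)=\lambda\big(Sx+\psi(x)(b-\omega),\ \delta\psi(x)\big)\in\mathbb R^d\times\mathbb R .$$
The family also contains a *null* member, with features $\phi_0(x)=\lambda(Sx,0)$. All members use $y=(0,y_0)$, where
$$y_0=\lambda\delta p+\delta^{-1}\big(A(1-b_1)/\lambda+Db_2\big).$$
Let $Q^\circ$ be the point mass at $0$, and let $Q^\pm$ be the point masses at $\pm D\mathbf e_d/(\lambda\delta)$.

**Step 2: regularity.** We have
$$\nabla\psi=\sigma'(\gamma)\Big(\omega-\frac{\delta z}{\sqrt{A^2+\|z\|^2}}\Big),\qquad0\le\sigma'\le1 .$$
Let $v$ be a unit vector, and let $v_\perp$ be its component orthogonal to $\omega$ and $\mathbf e_d$. The derivative of $\phi/\lambda$ in direction $v$ equals
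$$\big(v_\perp+(\omega\cdot v)[(1-\sigma')\omega+\sigma'b],\ 0\big)$$
plus three remainders. These come from the last coordinate of $S$, the second term of $\nabla\psi$, and the last feature. Their norms are at most $\delta$, $2\delta$ and $2\delta$ respectively.

The square bracket has norm at most one and is orthogonal to $v_\perp$, so the displayed vector has norm at most one. Hence $\mathrm{Lip}(\phi)\le\lambda(1+5\delta)=\sqrt\kappa$. Also $\mathrm{Lip}(\nabla\psi)\le4/(\delta A)+\delta/A$, so $\mathrm{Lip}(\nabla\phi)\le C/\sqrt d$.

**Step 3: the targets.** In the null member, $m(Q_0)=0$ and $\langle y,\phi_0\rangle=0$. Thus $Q_0$ is self-consistent, and $E(Q^\circ)=0$.

In the member $(\omega,s)$, let $P=\mathcal N(a,I_d)$ with $a=A\omega-s\lambda\delta D\mathbf e_d$. Since $\psi$ does not depend on $x_d$, we have $\int\psi\,\mathrm dP=p$. Therefore $m(P)=(w,\lambda\delta p)$, where
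$$w=\lambda(A+pb_1-p)\,\omega+s(\lambda pb_2-\lambda^2\delta^2D)\,\mathbf e_d=-\frac A\lambda\omega+sD\mathbf e_d .$$
It follows that
$$\langle m(P)-y,\phi(x)\rangle=\lambda w\cdot Sx+\lambda\psi(x)\big[w\cdot(b-\omega)+\delta(\lambda\delta p-y_0)\big].$$
The bracket vanishes by the choice of $y_0$, and $\lambda w\cdot Sx=-a\cdot x$. So $P$ is self-consistent, and by (4) it is the minimiser.

The Gaussian LSI gives Assumption 2. The vectors $a$, $y$, $m_*$ and $\theta_*$ have norm at most $C\sqrt d$, which gives Assumption 3. Moreover $\|a\|\ge A\ge\sqrt d$.

**Step 4: the errors.** In every member, $m(Q^\circ)=0$ and $m(Q^\pm)=(\pm D\mathbf e_d,0)$. In the member $(\omega,s)$,
$$E(Q^s)^2=A^2/\lambda^2+\lambda^2\delta^2p^2,\qquad E(Q^\circ)^2=E(Q^s)^2+D^2,\qquad E(Q^{-s})^2=E(Q^s)^2+4D^2 .$$
As $\delta\to0$, uniformly in $d$,
$$\frac{\sqrt\kappa}A\big(E(Q^s),\,E(Q^\circ),\,E(Q^{-s})\big)\longrightarrow\big(1,\ \kappa,\ \sqrt{4\kappa^2-3}\big).$$
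We have $\kappa>\kappa'$ and $\sqrt{4\kappa^2-3}>2\kappa-1$. So, for small $\delta$ and $c$, every non-null member satisfies the second alternative in (b), and $Q^s$ is its only correct answer to (c).

**Step 5: the query bound.** Near any point outside the cone
$$\mathcal C_\omega=\{x:\omega\cdot z>\delta\|z\|\},$$
the maps $\phi$ and $\phi_0$ coincide. For fixed $x$ and uniformly random $\omega$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives
$$\Pr(x\in\mathcal C_\omega)\le e^{-\delta^2(d-1)/2}.$$

Run an algorithm with $q$ queries on the null member, and draw $(\omega,s)$ uniformly and independently of its random seed. Put $\pi=(q+1)e^{-\delta^2(d-1)/2}$. With probability at least $1-\pi$, the cone contains none of the queries and, in task (d), does not contain the output. On that event, the run on the member $(\omega,s)$ with the same seed is identical. For suitable $c$ and $C$, the conditions $q\le e^{cd}$ and $d\ge C$ imply $\pi<1/6$.

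Tasks (a) and (b) require distinguishing the null member with advantage at least $1/3$, so they fail. The average success probability in (c) is at most $1/2+\pi<2/3$.

For (d), the function $\gamma$ is $2$-Lipschitz and has mean at least $A/2$ under $P$. The Poincaré and Chebyshev inequalities give $P(\mathcal C_\omega)\ge1-16/A^2\ge0.9$. The output lies in $\mathcal C_\omega$ with average probability below $1/6$, so (d) fails on some member.

**Step 6: the gradient.** By (4),
$$\mathcal J(Q_0)-\mathcal J(P)\ge\mathrm{KL}(Q_0\|P)=\|a\|^2/2\ge d/2 .$$
The entropy term has zero variational gradient at $Q_0$, so
$$\nabla_{\rm V}\mathcal J(Q_0)(x)=\nabla\langle m(Q_0),\phi(x)\rangle-\lambda\delta y_0\nabla\psi(x).$$
Since $\psi\le(\omega\cdot z-\sqrt d)_+$, we have $\|m(Q_0)\|\le C\int\psi\,\mathrm dQ_0\le Ce^{-d/2}$. Also $\|\nabla\psi\|\le2$, and $\nabla\psi$ vanishes outside $\{\omega\cdot z>\sqrt d\}$, a set of $Q_0$-probability at most $e^{-d/2}$. As $y_0\le C\sqrt d$, this proves (7). ∎

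### A.6 Proof of Theorem 3

We use two known results.

- If a randomised polynomial-time algorithm decides satisfiability for formulas promised to have at most one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
- Given $N$ distinct points of $\mathbb F_n^2$ and $t>\sqrt{kN}$, one can list, in time polynomial in $N$ and $n$, all polynomials of degree at most $k$ whose graphs contain at least $t$ of the points (Guruswami and Sudan, 1999).

Take a formula in $k$ variables with at most one satisfying assignment. Choose a prime $n>64k/\delta^6$ of size $O(k)$, and let $d=n^2+1$. Index the coordinates of $z$ by $\mathbb F_n^2$. Regard an assignment as the coefficient vector of a polynomial over $\mathbb F_n$. Associate with it the unit vector $\omega$ equal to $n^{-1/2}$ on the graph of that polynomial and zero elsewhere.

Given $x$ with $z\ne0$, let $Z$ be the set of coordinates at which $z$ is at least $\delta\|z\|/(2\sqrt n)$. Then $|Z|\le4n/\delta^2$. If the graph associated with $\omega$ contains $t$ points of $Z$, then Cauchy–Schwarz gives
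$$\omega\cdot z\le\big(\sqrt{t/n}+\delta/2\big)\|z\| .$$
Thus $x\in\mathcal C_\omega$ implies $t\ge\delta^2n/4>\sqrt{k|Z|}$. We can therefore compute, in polynomial time, a list containing every assignment whose cone contains $x$.

Consider the program that computes this list at $x$ and tests each entry against the formula. If it finds a satisfying assignment, it evaluates the features of the member $(\omega,+)$. Otherwise, or if $z=0$, it evaluates $\phi_0$. If the formula is unsatisfiable, this program computes the null member. If it is satisfiable, the program computes $(\omega,+)$ everywhere, because $\phi$ and $\phi_0$ agree near every point outside the cone.

The only non-elementary constant is $p$. By rotation invariance it is a two-dimensional integral of a Lipschitz function against normal and chi densities, so quadrature computes it in time $\mathrm{poly}(d,1/\varepsilon)$. The problem is thus given explicitly.

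An algorithm for (a) or (b) now decides satisfiability. Finally, suppose that the formula is satisfiable and that the law of $X$ is within $W_1$ distance $1$ of $P$. Since $\gamma$ is $2$-Lipschitz,
$$\mathbb E\Big|\gamma(X)-\int\gamma\,\mathrm dP\Big|\le4,\qquad\text{while}\qquad\int\gamma\,\mathrm dP\ge A/2\ge10 .$$
Hence $X\in\mathcal C_\omega$ with probability at least $0.6$, and list decoding at $X$ recovers the satisfying assignment. ∎

### A.7 Proof of Proposition 4

For $2\le\kappa\le27^4$, use Theorem 2 at interaction strength $2$. For larger $\kappa$, put $d=r-1$, $\eta=9/\sqrt\kappa$ and $A=7\sqrt d/\eta$.

Take a maximal $3\eta A$-separated subset of the ball of radius $A$ in $\mathbb R^{d-1}$, and lift it to the upper hemisphere of radius $A$ in $\mathbb R^d$. A volume comparison shows that this gives
$$N\ge(3\eta)^{-(d-1)}\ge\kappa^{(r-2)/4}$$
points $a$. The balls of radius $\eta A$ about these points are disjoint.

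Let $\chi:[0,\infty)\to[0,1]$ equal one on $[0,1/2]$ and zero on $[1,\infty)$, with a Lipschitz derivative satisfying $|\chi'|\le3$. Put
$$\psi(x)=\chi\Big(\frac{\|x-a\|}{\eta A}\Big),\qquad P=\mathcal N(a,I_d),\qquad p=\int\psi\,\mathrm dP .$$
The number $p$ does not depend on $a$, and Markov's inequality gives $p\ge0.9$. Take $Q_0=\mathcal N(0,I_d)$ and the least-squares loss with
$$\phi(x)=(x,0)+\psi(x)\,(-2a/p,\ A),\qquad y=(0,\ Ap+2A/p).$$
Then $\mathrm{Lip}(\phi)\le1+8/\eta\le\sqrt\kappa$, and Assumption 3 holds with $\mu_0=Q_0$ and $B=\mathrm{poly}(\kappa,r)$. Moreover,
$$m(P)-y=(-a,\,-2A/p),\qquad\langle m(P)-y,\phi(x)\rangle=-a\cdot x,$$
so $P$ is the target.

Outside the ball about $a$, the features equal $(x,0)$. Run the algorithm with these linear features, as in Step 5 of Appendix A.5. Its $q$ queries and its output meet at most $q+1$ of the balls. For uniformly random $a$, the output on instance $a$ therefore lies in the ball about $a$ with probability at most $(q+1)/N$. That ball has $P$-probability at least $0.9$, so task (d) requires
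$$q+1\ge0.4\,\kappa^{(r-2)/4}.\qquad∎$$
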